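\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,bm}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\bm{G}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf BiLipRENs without Monotonicity: A Complete Two-Certificate
Parameterization and an Exponential Gap over Layered Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study recurrent equilibrium networks (RENs) that are contracting and
$(\mu,\nu)$-biLipschitz and have a contracting inverse. The biLipREN derives
these properties from strong monotonicity, and reaches non-monotone systems by
cascading layers and multiplying their bounds. We use instead one quadratic
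certificate for the network and another for its inverse, and we give an
explicit, smooth, unconstrained parameterization, with one choice of sign, of
all RENs that have such a pair. This class contains every biLipREN cascade
with the same bounds and total size. It also contains every stable linear
system with a stable causal inverse and singular values in $(\mu,\nu)$.
Conversely, each member factors into a finite cascade, but the bounds may
deteriorate exponentially. For single-input single-output (SISO) linear members
of order $n$, the best cascade of SISO layers, of any depth and size, certifies
in the worst case a distortion of
$(1+o(1))\exp\bigl(2n\arcsin\frac{\nu-\mu}{\nu+\mu}\bigr)$ as $n\to\infty$, in
place of $\nu/\mu$. The same exponential lower bound, in the number of neurons,
holds for static ReLU members in the plane.
\end{abstract}

\section{Introduction}

Feedforward compensation and internal model control \cite{garcia} run a plant
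model backwards. A learned model can serve this purpose when both it and its
inverse forget initial conditions and have moderate incremental gain. If these
gains are $\nu$ and $1/\mu$, the \emph{distortion} $\kappa=\nu/\mu$ plays the
role of a condition number. One therefore wants the largest possible model class
for which prescribed bounds $(\mu,\nu)$ hold by construction.

\subsection{Bi-Lipschitz Neural Models}

Zhang, Wang and Manchester \cite{zwm} introduced such a class within the
recurrent equilibrium networks (RENs) of \cite{ren}. Their main theorem
\cite[Thm.~2]{zwm} shows that one matrix inequality makes a REN and its inverse
well-posed, contracting and bi-Lipschitz. The inequality expresses strong
input-output monotonicity, and it can be built into an unconstrained
parameterization. For a scalar linear system it confines the Nyquist plot to the
disc with diameter $[\mu,\nu]$, although the bounds themselves permit the
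annulus $\mu\le|z|\le\nu$.

To leave the disc, monotone layers are alternated with orthogonal ones and their
bounds are multiplied. This construction comes from the static BiLipNet
\cite{bilipnet} and is retained in the recent extended study \cite{zwm2}.
Kinoshita and Toyoizumi \cite{kt} avoid products of bounds for static maps,
using gradients of strongly convex functions, which are again monotone.

One could instead apply the Lipschitz test of \cite{ren} separately to a REN and
to its inverse. That this suffices is immediate. The difficulty is that the same
weights must then satisfy two inequalities with unrelated unknown metrics.
Indeed, \cite[Rem.~6]{zwm2} points to the use of a single inequality as the
feature that enables a differentiable parameterization. We show that the pair
can be parameterized too, and we measure what is gained.

\subsection{Gain, Phase and Factorization}

A monotone layer pays in distortion for every change of phase, so our comparison
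depends on how much phase is compatible with given gain bounds. Anderson and
Green \cite{ag} gave gain-phase estimates for rational functions that depend on
the McMillan degree. We prove an estimate of this kind with the best constant.
The extremal systems have widely separated time scales, a device familiar from
model reduction \cite{glover}. For static planar maps, the idea that twisting
forces many factors of small distortion is due to Freedman and He \cite{fh}.

\subsection{Contributions}

Put $\vartheta(\kappa)=\arcsin\frac{\kappa-1}{\kappa+1}$.
\begin{itemize}
\item We show that the two-certificate class has all the guarantees of
\cite[Thm.~2]{zwm}, contains all cascades with the same bounds and total size,
and is exact for linear systems (Theorem~\ref{thm:main}). We parameterize the
whole class without constraints, up to one sign (Theorem~\ref{thm:param}).
\item We prove a converse to the layered construction: if a REN and its inverse
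both pass the standard contraction test, then the REN equals a finite cascade
(Theorem~\ref{thm:factor}).
\item For SISO linear systems of order $n$ in the class, we show that the
worst-case distortion certified by the best SISO cascade is asymptotic to
$e^{2n\vartheta(\kappa)}$, even if the layers are nonlinear
(Theorem~\ref{thm:gap}). For static planar networks with $q$ ReLU neurons we
obtain the lower bound $e^{2q\vartheta(\kappa)}$ (Theorem~\ref{thm:static}).
\end{itemize}

{\bf Notation.} We write $|x|_P^2=x^\top Px$ and
$\|u\|_T^2=\sum_{t=0}^T|u_t|^2$. For a matrix or a quadratic form, $\succ0$
means positive definite. Real quadratic forms are extended to complex vectors
as Hermitian forms. The set of positive diagonal matrices is $\mathbb D_+$.
Transfer functions are written in the delay variable,
$G(\lambda)=D+\lambda C(I-\lambda A)^{-1}B$, so a stable system has no poles in
$|\lambda|\le1$.

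\section{Preliminaries}

A REN with weights $W$ and bias $b$ is the system
\begin{equation}\label{eq:ren}
\begin{bmatrix}x_{t+1}\\v_t\\y_t\end{bmatrix}=
\underbrace{\begin{bmatrix}A&B_1&B_2\\C_1&D_{11}&D_{12}\\
C_2&D_{21}&D_{22}\end{bmatrix}}_{W}
\begin{bmatrix}x_t\\w_t\\u_t\end{bmatrix}+b
\end{equation}
with $w_t=\sigma(v_t)$, where $x_t\in\R^n$, $v_t,w_t\in\R^q$ and
$u_t,y_t\in\R^m$. The map $\sigma$ acts coordinatewise through activations
$\sigma_1,\dots,\sigma_q$, which may differ and whose difference quotients lie
in $[0,1]$. The REN is \emph{well-posed} if for each $(x_t,u_t)$ there is
exactly one solution $w_t$. Its input-output operator from $x_0=a$ is denoted
by $\G_a$. If $D_{22}$ is invertible, solving the last row for $u_t$ gives the
\emph{inverse REN}, which has input $y$ and the same trajectories.

\begin{defn}
The REN is \emph{contracting} if any two trajectories with a common input
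satisfy $|\Delta x_t|\le c\alpha^t|\Delta x_0|$, for fixed $c$ and $\alpha<1$.
It is \emph{$(\mu,\nu)$-biLipschitz} if any two trajectories with a common
initial state satisfy
$\mu\|\Delta u\|_T\le\|\Delta y\|_T\le\nu\|\Delta u\|_T$ for all $T$. An
operator that obeys the upper bound is \emph{$\nu$-Lipschitz}.
\end{defn}

Our certificates are quadratic forms in free variables $(x,w,u)$, in which
$(x_+,v,y)$ stands for $W(x,w,u)$. For $P\succ0$ and $\Lambda\in\mathbb D_+$ let
\[
\Gamma_{P,\Lambda}=|x|_P^2-|x_+|_P^2-2w^\top\Lambda(v-w).
\]
On the difference of two trajectories, the slope restriction gives
\begin{equation}\label{eq:diss}
\Gamma_{P,\Lambda}(\Delta x_t,\Delta w_t,\Delta u_t)\le
|\Delta x_t|_P^2-|\Delta x_{t+1}|_P^2 .
\end{equation}
The \emph{contraction test} of \cite{ren} asks for $(P,\Lambda)$ such that
\begin{equation}\label{eq:C}
\Gamma_{P,\Lambda}\succ0\quad\text{on the subspace }u=0 .
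\end{equation}
The next lemma is essentially from \cite{ren}. We include a proof because we
need the continuity statements.

\begin{lem}\label{lem:basic}
Under \eqref{eq:C}, the matrix $2I-D_{11}$ is invertible, and the REN is
well-posed and contracting for all activations and biases. At each time its
trajectory is continuous in the initial state and, under pointwise convergence,
in the activations. For $u=0$ it has a unique equilibrium, which is continuous
in $b$.
\end{lem}
\begin{proof}
Taking $x=0$ in \eqref{eq:C} gives $w^\top\Lambda(w-D_{11}w)>0$ for $w\ne0$, so
$2I-D_{11}$ is invertible. The variable $r=2w-v$ satisfies
\begin{equation}\label{eq:scat}
|r|_\Lambda^2-|v|_\Lambda^2=4w^\top\Lambda(w-v).
\end{equation}
Hence $D_{11}(2I-D_{11})^{-1}$ has norm less than one for $|\cdot|_\Lambda$.
The equation $v=D_{11}\sigma(v)+c$ is equivalent to
\[
v=(2I-D_{11})^{-1}\bigl(D_{11}(2\sigma(v)-v)+2c\bigr),
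\]
and $2\sigma(v)-v$ is $1$-Lipschitz in each coordinate. Banach's fixed point
theorem gives a unique solution, continuous in $c$ and $\sigma$. By
\eqref{eq:diss} and \eqref{eq:C}, the state update is a strict contraction for
$|\cdot|_P$, uniformly in $u$, $b$ and $\sigma$. The remaining claims follow.
\end{proof}

After a rescaling of $(P,\Lambda)$, the hypothesis of \cite[Thm.~2]{zwm}
reads\footnote{We place the coefficients $2\mu\nu/(\mu+\nu)$ and $2/(\mu+\nu)$
as in \cite[Lem.~1]{zwm}. They are interchanged in the matrix inequality
printed in that paper. This amounts to \eqref{eq:M} with bounds
$(1/\nu,1/\mu)$, which have the same distortion.}
\begin{equation}\label{eq:M}
\Gamma_{P,\Lambda}+\langle y-\mu u,\ \nu u-y\rangle\succ0,\qquad 0<\mu<\nu.
\end{equation}

\begin{defn}
A \emph{monotone layer} with bounds $(\mu,\nu)$ is a REN satisfying
\eqref{eq:M}. A \emph{cascade} is a series connection of $K\ge1$ monotone
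layers, with bounds $(\mu_k,\nu_k)$, and static affine orthogonal maps. As in
\cite{zwm}, all signals between layers lie in $\R^m$. The bounds of the cascade
are $(\prod\mu_k,\prod\nu_k)$, and its \emph{certified distortion} is
$\tau=\prod\nu_k/\mu_k$.
\end{defn}

We also use the strict bounded real lemma \cite{ga}: a linear system admits
$P\succ0$ with $|x|_P^2-|x_+|_P^2+\gamma^2|u|^2-|y|^2\succ0$ if and only if its
state matrix is Schur stable and $\|G(\lambda)\|<\gamma$ on $|\lambda|=1$.

\section{Bi-Lipschitz RENs with Two Certificates}

\subsection{The Model Class and Its Inverses}

\begin{defn}
For $0<\mu<\nu$, let $\W(\mu,\nu)$ be the set of weights for which there are
$P_1,P_2\succ0$ and $\Lambda_1,\Lambda_2\in\mathbb D_+$ such that
\begin{subequations}\label{eq:pair}
\begin{align}
\Gamma_{P_1,\Lambda_1}+\nu^2|u|^2-|y|^2&\succ0,\label{eq:up}\\
\Gamma_{P_2,\Lambda_2}+|y|^2-\mu^2|u|^2&\succ0.\label{eq:low}
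\end{align}
\end{subequations}
\end{defn}

\begin{thm}\label{thm:main}
Let $0<\mu<\nu$.
\begin{itemize}
\item[1)] A REN with $W\in\W(\mu,\nu)$ is well-posed, contracting and
$(\mu,\nu)$-biLipschitz. Its inverse REN exists and is well-posed, contracting
and $(1/\nu,1/\mu)$-biLipschitz. For all $u$, $e$, $a$, $a'$ and $T$,
\[
\mu^2\|\G_{a'}^{-1}(\G_a(u)+e)-u\|_T^2\le|a-a'|_{P_2}^2+\|e\|_T^2 .
\]
\item[2)] Every cascade with bounds $(\mu,\nu)$, written as one REN by stacking
its states and neurons, belongs to $\W(\mu,\nu)$.
\item[3)] A linear system ($q=0$) belongs to $\W(\mu,\nu)$ if and only if
$D_{22}$ is invertible, $A$ and $A-B_2D_{22}^{-1}C_2$ are Schur stable, and the
singular values of $G(\lambda)$ lie in $(\mu,\nu)$ for $|\lambda|=1$.
\end{itemize}
\end{thm}

\begin{proof}
For Claim 1), setting $x=0$ and $w=0$ in \eqref{eq:low} gives
$|D_{22}u|>\mu|u|$ for $u\neq0$, so the inverse REN exists. Setting $u=0$ in
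\eqref{eq:up} gives the contraction test for the REN. Setting $y=0$ in
\eqref{eq:low} gives it for the inverse. Thus Lemma~\ref{lem:basic} applies to
both. Summing \eqref{eq:pair} over time and using \eqref{eq:diss}, we obtain
\begin{align*}
\|\Delta y\|_T^2&\le\nu^2\|\Delta u\|_T^2+|\Delta x_0|_{P_1}^2,\\
\mu^2\|\Delta u\|_T^2&\le\|\Delta y\|_T^2+|\Delta x_0|_{P_2}^2
\end{align*}
for any two trajectories. These imply all the stated bounds.

For Claim 2), put $s=\langle y-\mu u,\nu u-y\rangle$. Expanding shows that
\begin{align*}
(\nu-\mu)(\nu^2|u|^2-|y|^2)&=2\nu s+(\nu+\mu)|\nu u-y|^2,\\
(\nu-\mu)(|y|^2-\mu^2|u|^2)&=2\mu s+(\nu+\mu)|y-\mu u|^2 .
\end{align*}
So \eqref{eq:M} implies \eqref{eq:pair}, with the certificates
$\frac{2\nu}{\nu-\mu}(P,\Lambda)$ and $\frac{2\mu}{\nu-\mu}(P,\Lambda)$.
Orthogonal maps at the input or output preserve \eqref{eq:pair}.

Now connect $u\mapsto z$ in $\W(\mu',\nu')$ to $z\mapsto y$ in
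$\W(\mu'',\nu'')$. Multiply the two forms \eqref{eq:pair} of the first system
by $\nu''^2$ and $\mu''^2$, respectively, and add the corresponding forms of the
second. The terms in $|z|^2$ cancel, and each sum vanishes only if all variables
of both systems vanish. Hence the connection lies in
$\W(\mu'\mu'',\nu'\nu'')$, and Claim 2) follows by induction.

Claim 3) is the bounded real lemma, applied to the system with $\gamma=\nu$ and
to its inverse with $\gamma=1/\mu$.
\end{proof}

\subsection{Direct Parameterization}

We split \eqref{eq:pair} into three stages, of which the last two are
intersections of two matrix balls. Such an intersection is the image of a smooth
variant of spectral normalization \cite{miyato}.

\begin{lem}\label{lem:norm}
Let $L_1,L_2\succ0$ be $k\times k$ and let $R_1,R_2\succ0$ be $l\times l$. For
$X\in\R^{k\times l}$ put $Z_i=R_i^{-1}X^\top L_iX$ and
\[
\mathcal N(X;L,R)=X\Big/\sqrt{\log\bigl(\tr e^{Z_1}+\tr e^{Z_2}\bigr)} .
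\]
Then $\mathcal N$ is real-analytic in all its arguments, and it maps
$\R^{k\times l}$ onto $\{E:E^\top L_iE\prec R_i,\ i=1,2\}$.
\end{lem}
\begin{proof}
Each $Z_i$ is similar to a positive semidefinite matrix. Let $\rho(X)$ be the
largest of their $2l$ eigenvalues, and let $\ell(X)$ be the logarithm above.
Then $0\le\rho<\ell\le\rho+\log 2l$, which gives analyticity. The target set is
$\{\rho<1\}$, and $\rho(\mathcal N(X))=\rho(X)/\ell(X)<1$.

Conversely, let $E\ne0$ have $\rho(E)<1$. The factor $t/\sqrt{\ell(tE)}$ is zero
at $t=0$ and tends to $\rho(E)^{-1/2}>1$ as $t\to\infty$. Therefore
$\mathcal N(tE)=E$ for some $t$. Finally, $\mathcal N(0)=0$.
\end{proof}

Let $N=n+q\ge1$ and fix a sign $\varsigma=\pm1$. The free parameters are
symmetric $n\times n$ matrices $\Pi_1,\Pi_2$, vectors $p_1,p_2\in\R^q$, and
matrices $X\in\R^{m\times m}$, $X_H\in\R^{m\times N}$ and
$X_E\in\R^{N\times(N+m)}$. Put
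\[
P_i=e^{\Pi_i},\quad\Lambda_i=e^{\diag p_i},\quad M_i=\diag(P_i,\Lambda_i/2).
\]
First define
\begin{align*}
D={}&\diag(\varsigma,1,\dots,1)\,e^{X-X^\top}\\
&\times\bigl(\mu I+(\nu-\mu)(I+e^{X+X^\top})^{-1}\bigr).
\end{align*}
Next define $H=\mathcal N(X_H;L,M)$, where
\[
L_1=(I-\nu^{-2}DD^\top)^{-1},\quad L_2=(\mu^{-2}DD^\top-I)^{-1}.
\]
Then define $E=\mathcal N(X_E;M,Q)$, where
\begin{align*}
Q_1&=\diag(M_1,\nu^2I)-[H\ D]^\top[H\ D],\\
Q_2&=\diag(M_2,-\mu^2I)+[H\ D]^\top[H\ D].
\end{align*}
The weights $W$ are obtained by solving the linear equations
\begin{equation}\label{eq:wave}
\begin{bmatrix}x_+\\v\end{bmatrix}=E\begin{bmatrix}\xi\\u\end{bmatrix},\quad
y=H\xi+Du,\quad\xi=\begin{bmatrix}x\\2w-v\end{bmatrix}
\end{equation}
for $(x_+,v,y)$ in terms of $(x,w,u)$. The bias is free.

\begin{thm}\label{thm:param}
For each sign $\varsigma$, this construction is defined and real-analytic for
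all values of the free parameters. The union of the two images is exactly the
set of weights in $\W(\mu,\nu)$ with dimensions $(n,q,m)$.
\end{thm}

\begin{remark}
The sign cannot be avoided. On $\W(\mu,\nu)$ the determinant of $D_{22}$ takes
both signs and never vanishes, so this set is disconnected. The matrix $D_{11}$
is in general full, and the neuron equations can be solved by the iteration in
the proof of Lemma~\ref{lem:basic}.
\end{remark}

\begin{proof}
By \eqref{eq:scat},
$\Gamma_{P_i,\Lambda_i}=|\xi|_{M_i}^2-|(x_+,v)|_{M_i}^2$. Suppose that
$(\xi,u)$ is related to $(x,w,u)$ by an invertible linear map and that
\eqref{eq:wave} holds. Then \eqref{eq:pair} is equivalent to
\begin{equation}\label{eq:E}
E^\top M_iE\prec Q_i,\qquad i=1,2 .
\end{equation}
This requires $Q_1,Q_2\succ0$. By Schur complements and the identities
\begin{align*}
I+D(\nu^2I-D^\top D)^{-1}D^\top&=L_1,\\
I-D(D^\top D-\mu^2I)^{-1}D^\top&=-L_2,
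\end{align*}
we have $Q_1,Q_2\succ0$ if and only if
\begin{equation}\label{eq:HD}
\mu^2I\prec D^\top D\prec\nu^2I,\qquad H^\top L_iH\prec M_i\quad(i=1,2).
\end{equation}
The symmetric and skew parts of $X$ are independent, and every rotation is the
exponential of a skew matrix. By polar decomposition, the formula for $D$ thus
produces exactly the matrices allowed by \eqref{eq:HD}. Applying
Lemma~\ref{lem:norm} twice, we see that the construction produces exactly the
tuples $(M_1,M_2,D,H,E)$ that satisfy \eqref{eq:E}.

It remains to justify the change of variables in both directions. Assume
\eqref{eq:E}, and take a solution of \eqref{eq:wave} with $(x,w,u)=0$. At
$(\xi,u)=(0,-v,0)$, the positive definite form $Q_1-E^\top M_1E$ takes the value
$-|x_+|_{P_1}^2-|y|^2$. Hence $v=0$, and then $x_+=0$ and $y=0$. So
\eqref{eq:wave} is uniquely solvable and $W$ is analytic in the parameters. The
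map $(x,w,u)\mapsto(\xi,u)$ is invertible, since $(\xi,u)$ determines $v$ and
then $w$. Therefore $W\in\W(\mu,\nu)$.

Conversely, let $W\in\W(\mu,\nu)$. By Lemma~\ref{lem:basic}, $2I-D_{11}$ is
invertible, and hence so is $(x,w,u)\mapsto(\xi,u)$. Thus $W$ has the form
\eqref{eq:wave}, and \eqref{eq:E} holds.
\end{proof}

\section{Comparison with Layered Models}

\subsection{Factorization into Monotone Layers}

If the bounds are disregarded, the two constructions describe the same
operators. The proof uses the convexifying change of variables from
state-feedback design \cite{bpg}.

\begin{thm}\label{thm:factor}
Suppose that $D_{22}$ is invertible and that the REN and its inverse each pass
the contraction test, with possibly different certificates. This holds in
particular on $\W(\mu,\nu)$. Then there is a cascade, with at most $n$ states
and $q$ neurons per layer, that equals $\G_a$ when each dynamic layer starts at
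$a$, for every $a$.
\end{thm}
\begin{proof}
Write $\chi=(x,w)$, $\mathcal A=[A\ B_1]$ and $\mathcal C=[C_1\ D_{11}]$. For
$S=\diag(S_x,S_w)=\diag(P^{-1},\Lambda^{-1})$, call $(S,Y)$ feasible if
$\Gamma_{P,\Lambda}\succ0$ on the subspace $u=YS^{-1}\chi$. Substituting
$\chi=S\omega$, the restricted form becomes
\begin{align*}
&|\omega_x|_{S_x}^2+2|\omega_w|_{S_w}^2
-2\omega_w^\top(\mathcal CS+D_{12}Y)\omega\\
&\qquad-|(\mathcal AS+B_2Y)\omega|_{S_x^{-1}}^2 .
\end{align*}
For fixed $\omega$ this is concave in $(S,Y)$, because
$(p,S_x)\mapsto p^\top S_x^{-1}p$ is convex. So the feasible set is convex.

The hypotheses give feasible points $(S_0,0)$ and $(S_1,F_1S_1)$, where
$F_1=-D_{22}^{-1}[C_2\ D_{21}]$. For $s\in[0,1]$ put
\[
S_s=(1-s)S_0+sS_1,\quad F_s=sF_1S_1S_s^{-1},
\]
and $z^s=u-F_s\chi$. The form $\Gamma^s$ associated with $S_s$ is positive
definite on $z^s=0$. By compactness of $[0,1]$ and of the unit sphere, there are
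$c,\varepsilon>0$ such that
\[
\Gamma^s+c|z^s|^2\ge\varepsilon(|\chi|^2+|u|^2)\quad\text{for all }s.
\]
Partition $[0,1]$ so that neighbouring points $s<s'$ satisfy
$\|F_{s'}-F_s\|^2<\varepsilon/(4c)$. Then
\begin{equation}\label{eq:step}
\tfrac1{4c}\Gamma^s+\tfrac14|z^s|^2-|z^{s'}-z^s|^2\succ0 .
\end{equation}

For each such pair, define a layer with input $z$ as follows. It has the state
and neuron equations of \eqref{eq:ren} with $u=z+F_s\chi$, and its output is
$z+(F_s-F_{s'})\chi$. For this layer, \eqref{eq:step} is condition \eqref{eq:M}
with bounds $(1/2,3/2)$, so the layer is well-posed. Each trajectory of the
original REN solves its equations with input $z^s$. Hence the layer maps $z^s$
to $z^{s'}$.

Finally, along trajectories $z^0=u$ and $y=D_{22}z^1+b_y$, where $b_y$ is the
output bias. By polar decomposition the last map is a positive definite matrix,
which is a static monotone layer, followed by an affine orthogonal map.
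\end{proof}

\subsection{The Largest Phase at a Given Order}

We now determine what factorization costs. The first step turns the states of a
linear system into independent channels.

\begin{lem}\label{lem:poly}
A linear system in $\W(\mu,\nu)$ has state coordinates in which $P_1$ and $P_2$
are both diagonal. If $(A,B,C,D)$ is such a realization, then
\[
J(d)=D+C\diag(d)\bigl(I-A\diag(d)\bigr)^{-1}B
\]
is defined for all $d\in\mathbb C^n$ with $\max_j|d_j|\le1$, and its singular
values lie in $(\mu,\nu)$. Also $J(\lambda,\dots,\lambda)=G(\lambda)$.
\end{lem}
\begin{proof}
Two positive definite matrices can be diagonalized by one congruence. The matrix
$\diag(d)$ is then nonexpansive in both metrics, and $A$ is a strict contraction
for $|\cdot|_{P_1}$. So for each $u$ the equations $x_+=Ax+Bu$ and
$x=\diag(d)x_+$ have a unique solution, and $y=J(d)u$. Both forms
$\Gamma_{P_i}$ are nonpositive there, so \eqref{eq:pair} gives the bounds.
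\end{proof}

For a SISO linear system in $\W(\mu,\nu)$, let $\varphi(G)$ be the maximum of
$|\arg(G(\lambda)/G(0))|$ over $|\lambda|\le1$. Here we take the continuous
branch that vanishes at $0$.

\begin{lem}\label{lem:phase}
The supremum of $\varphi(G)$ over SISO linear systems in $\W(\mu,\nu)$ with
$n\ge1$ states is $n\vartheta(\nu/\mu)$.
\end{lem}
\begin{proof}
Write $\vartheta=\vartheta(\nu/\mu)$. On the closed polydisc, $\arg(J/J(0))$ has
a continuous branch vanishing at $0$, and this branch is odd under conjugation.
In each single variable, $J$ is constant or is a M\"obius map with no pole in
the closed unit disc. Its image is therefore a point or a disc inside the
annulus $\mu<|z|<\nu$. If the disc has centre $c$ and radius $R$, then
$|c|-R>\mu$ and $|c|+R<\nu$, so $R/|c|<\sin\vartheta$. Changing one variable
thus changes the argument by at most $2\vartheta$. Passing from
$(\bar\lambda,\dots,\bar\lambda)$ to $(\lambda,\dots,\lambda)$ in $n$ steps
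gives $2\varphi(G)\le2n\vartheta$.

For the reverse inequality, scale the output so that $\mu\nu=1$. Fix
$1<\nu'<\nu$ and put $\vartheta'=\vartheta(\nu'^2)$. Let $\mathcal D$ be the
closed disc with diameter $[1/\nu',\nu']$. On $\mathcal D$ the argument lies in
$[-\vartheta',\vartheta']$, and the boundary of $\mathcal D$ passes through
$e^{\pm i\vartheta'}$.

Let $g$ be a M\"obius map of the closed right half-plane, including $\infty$,
onto $e^{i\vartheta'}\mathcal D$, with $g(\infty)=1$ and
$g(0)=e^{2i\vartheta'}$. For even $n$ let $g_0=1$. For odd $n$ let $g_0$ be a
real M\"obius map of the closed unit disc onto $\mathcal D$ with
$g_0(i)=e^{i\vartheta'}$. Such a map exists because $(i+a)/(1+ai)$ sweeps the
open upper unit semicircle for $-1<a<1$. For small $\eta>0$ define
\[
f(\lambda)=\prod_{j=1}^{\lfloor n/2\rfloor}
g\Bigl(\frac{1+i\lambda}{\eta^j}\Bigr),\quad
G(\lambda)=g_0(\lambda)f(\lambda)\overline{f(\bar\lambda)} .
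\]
Then $G$ is real rational of degree at most $n$.

On $|\lambda|\le1$, every M\"obius factor has modulus in $[1/\nu',\nu']$. The
$j$th factor of $f$ has modulus $1+O(\sqrt\eta)$ outside the ring
$\eta^{j+1/2}<|\lambda-i|<\eta^{j-1/2}$. These rings and their conjugates are
pairwise disjoint, and $|g_0|=1+O(\sqrt\eta)$ on them. So at each point all
factors but at most one have modulus $1+O(\sqrt\eta)$. For small $\eta$ it
follows that $\mu<|G|<\nu$ on the closed disc. By Theorem~\ref{thm:main}, a
minimal realization, padded with decoupled stable states if necessary, lies in
$\W(\mu,\nu)$.

Add the arguments of the factors, taking $\arg g\in[0,2\vartheta']$. The sum is
continuous, vanishes at $\lambda=0$, and equals $n\vartheta'-O(\eta)$ at
$\lambda=i$. Let $\eta\to0$ and then $\nu'\to\nu$.
\end{proof}

\subsection{The Cost of a Cascade}

We must also exclude the possibility that nonlinear layers produce phase more
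cheaply. Linearizing at an equilibrium is not enough, since a neuron may sit at
a kink for every constant input.

\begin{lem}\label{lem:freeze}
Let a SISO REN satisfy \eqref{eq:C} and have operator $\bm F_a$. Suppose that
$\bm F_a-G$ is $\delta$-Lipschitz for some $a$, some $\delta\ge0$ and some stable
linear system $G$. Then there are $d_1,\dots,d_q\in[0,1]$ such that the linear
system with the same weights and with $\sigma_j(v)=d_jv$ has a transfer function
$F$ satisfying $|F-G|\le\delta$ on $|\lambda|\le1$.
\end{lem}
\begin{proof}
Keep $W$ fixed. Call a choice of activations and bias \emph{admissible} if the
set $\mathcal S$ of states $a$ for which $\bm F_a-G$ is $\delta$-Lipschitz is
nonempty. The set $\mathcal S$ is closed by Lemma~\ref{lem:basic}. It is
invariant under every input, as one sees by comparing inputs with a common
initial segment. If it is nonempty, it therefore contains every state of a
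trajectory on $\mathbb Z$ that is polynomial in $t$. Indeed, start in
$\mathcal S$ at time $-T$, apply the input of that trajectory, and let
$T\to\infty$, using contraction.

Take an admissible choice with as many affine activations as possible, and let
$Z$ index the other neurons. Setting $w_Z=0$ and deleting all constant terms
gives a linear system $\Sigma$, which is stable by Lemma~\ref{lem:basic}. Let
$V$ be its transfer function from $u$ to $v_Z$.

Suppose that $V=0$ or that $Z$ is empty. Adding a zero-state response of
$\Sigma$ to a trajectory of the REN then leaves $v_Z$ unchanged, and gives
another trajectory. By well-posedness, all increments from a common initial
state are of this form. So $\Sigma-G$ is $\delta$-Lipschitz, and the lemma holds
with $F$ the transfer function of $\Sigma$.

We show that the remaining case is impossible. Write
$V=(1-\lambda)^k\tilde V$ with $\tilde V(1)\ne0$. The input $u_t=t^k$ on
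$\mathbb Z$ gives a polynomial trajectory of $\Sigma$ on which $v_Z$ is the
constant $g=k!\,\tilde V(1)\ne0$. For $c\in\R$, add $cg$ to the bias of the
neurons in $Z$, and let $v_Z(c)$ be their preactivation at the zero-input
equilibrium of this modified REN. Adding $c$ times the polynomial trajectory to
the variables $(x,w,u)$ of that equilibrium gives a polynomial trajectory of the
unmodified REN, along which $v_Z\equiv v_Z(c)$.

The map $c\mapsto v_Z(c)$ is continuous by Lemma~\ref{lem:basic}. It is also
injective. If $v_Z(c)=v_Z(c')$, the two equilibria have the same $w_Z$, so their
difference in $(x,w)$ is a zero-input equilibrium of $\Sigma$. This difference
vanishes, and hence $(c-c')g=0$. Some coordinate $v_l(c)$, $l\in Z$, therefore
covers an interval. As $\sigma_l$ is Lipschitz, we can choose $c$ so that
$\sigma_l$ is differentiable at $v_l(c)$.

Divide the deviations from the corresponding polynomial trajectory by
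$\varepsilon$. They obey the REN with weights $W$, zero bias and activations
\[
\sigma_j^\varepsilon(s)=
\bigl(\sigma_j(v_j+\varepsilon s)-\sigma_j(v_j)\bigr)/\varepsilon .
\]
These do not depend on time, because $v_j$ is constant for $j\in Z$ and
$\sigma_j$ is affine for $j\notin Z$. Since the trajectory lies in $\mathcal S$,
this choice is admissible with initial state $0$. By the Arzel\`a--Ascoli
theorem, the activations converge locally uniformly along some sequence
$\varepsilon\to0$. The limit is slope-restricted, and it is admissible by
Lemma~\ref{lem:basic}. Its activations are affine outside $Z$ and at $l$, which
contradicts maximality.
\end{proof}

For a cascade put $\Theta=\sum_k\vartheta(\nu_k/\mu_k)$. Since
$\arcsin s\le\operatorname{artanh}s$ on $[0,1)$, we have
$2\vartheta(\kappa)\le\log\kappa$, and so
\begin{equation}\label{eq:Theta}
\tau\ge e^{2\Theta}.
\end{equation}
For a SISO linear system $G$, let $\tau^*(G)$ be the infimum of $\tau$ over all
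SISO cascades that realize $G$ from some initial state. The depth, the numbers
of states and neurons, and the activations are unrestricted. Let $\tau_n$ be the
supremum of $\tau^*(G)$ over SISO linear systems in $\W(\mu,\nu)$ with $n$
states.

\begin{thm}\label{thm:gap}
Let $n\ge1$, $\kappa=\nu/\mu>1$ and $\vartheta=\vartheta(\kappa)$.
\begin{itemize}
\item[1)] For each $\varepsilon>0$ there is a SISO linear system $G$ in
$\W(\mu,\nu)$ with $n$ states that has the following property. If $\bm F$ is the
operator of a SISO cascade and $\bm F-G$ is $\delta$-Lipschitz with
$0\le\delta<\mu$, then
\[
\Theta\ge n\vartheta-\arcsin(\delta/\mu)-\varepsilon .
\]
\item[2)] We have
\[
e^{2n\vartheta}\le\tau_n\le\exp\sqrt{4n^2\vartheta^2+\log^2\kappa}.
\]
In particular, $\tau_ne^{-2n\vartheta}\to1$ as $n\to\infty$ with $\kappa$ fixed.
\end{itemize}
\end{thm}
\begin{proof}
For Claim 1), use Lemma~\ref{lem:phase} to choose $G$ with
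$\varphi(G)\ge n\vartheta-\varepsilon$. By Theorem~\ref{thm:main}, the cascade
is a REN satisfying \eqref{eq:C}. Lemma~\ref{lem:freeze} gives linear
activations for which its transfer function $F=\pm\prod_kF_k$ satisfies
$|F/G-1|\le\delta/\mu$ on $|\lambda|\le1$.

Each layer still satisfies \eqref{eq:M}, which involves only the weights.
Evaluate \eqref{eq:M} at $x=\lambda x_+$ and $w=\diag(d)v$, where $\Gamma\le0$.
This shows that $F_k(\lambda)$ lies in the disc with diameter $[\mu_k,\nu_k]$,
so $|\arg F_k|\le\vartheta(\nu_k/\mu_k)$. The functions $F_k$ and $F/G$ are
positive at $\lambda=0$. Hence $\varphi(G)\le\Theta+\arcsin(\delta/\mu)$.

The lower bound in Claim 2) follows from $\delta=0$ and \eqref{eq:Theta}. For
the upper bound, write any $G$ in the class as $\pm\sqrt{\mu\nu}\,e^\psi$, with
$\psi$ holomorphic near the closed disc and real on the real axis. By
Lemmas~\ref{lem:poly} and \ref{lem:phase},
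\[
|\psi|\le\beta:=\sqrt{n^2\vartheta^2+\tfrac14\log^2\kappa}
\]
on the closed disc. For small $\varepsilon>0$, choose a real polynomial $p$ with
$|p-\psi|<\varepsilon$ there. Then
\[
G=\pm\sqrt{\mu\nu}\,(1+p/K)^KR_K ,
\]
where $R_K$ is real rational and tends uniformly to $e^{\psi-p}$. So for large
$K$ it is stable and $|R_K-1|<2\varepsilon$.

For bounds $(1-r,1+r)$, the second term of \eqref{eq:M} is
$r^2|u|^2-|y-u|^2$. By the bounded real lemma, each stable real rational $R$
with $\max|R-1|<r<1$ is thus a monotone layer with these bounds. The constant
$\sqrt{\mu\nu}$ can be absorbed into a layer without changing its distortion,
and the sign is an orthogonal map. Therefore
\[
\tau^*(G)\le\Bigl(\frac{K+\beta+\varepsilon}{K-\beta-\varepsilon}\Bigr)^K
\frac{1+2\varepsilon}{1-2\varepsilon}.
\]
Letting $K\to\infty$ and then $\varepsilon\to0$ gives
$\tau^*(G)\le e^{2\beta}$.
\end{proof}

\begin{remark}
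The dynamic orthogonal layers of \cite{zwm}, with Schur stable state matrices,
do not help. They satisfy \eqref{eq:up} with any $\nu>1$, so a series connection
containing them still satisfies \eqref{eq:C}. The function $F$ above has no
zeros in the closed disc, so each of its all-pass factors must be constant.
\end{remark}

\subsection{Static Nonlinear Maps}

The gap also occurs without dynamics. Since the metrics in Lemma~\ref{lem:poly}
are diagonal, each delay can be replaced by a neuron.

\begin{thm}\label{thm:static}
For $q\ge1$ and $\varepsilon>0$ there are a ReLU network $\Phi$ in
$\W(\mu,\nu)$, with $m=2$, $n=0$ and $q$ neurons, and a number $\delta>0$ with
the following property. Every cascade with $m=2$ whose first output satisfies
$|y_0-\Phi(u_0)|\le\delta$ for all $|u_0|\le2$ has
$\tau\ge e^{2q\vartheta(\nu/\mu)-\varepsilon}$.
\end{thm}
\begin{proof}
Normalize $\mu\nu=1$ and take $\nu'$ and $\vartheta'$ as in
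Lemma~\ref{lem:phase}. For $|\zeta|\le1$, the shear
\[
S(\zeta)=\begin{bmatrix}1&(\nu'-1/\nu')\zeta\\0&1\end{bmatrix}
\]
has singular values in $[1/\nu',\nu']$. Identify $\R^2$ with $\mathbb C$. A real
matrix with positive determinant then acts as $h\mapsto\alpha h+\beta\bar h$
with $|\alpha|>|\beta|$. For $S(\zeta)$ with real $\zeta$ we have
$\alpha=1-i\zeta\tan\vartheta'$. So $\arg\alpha$ falls by $2\vartheta'$ as
$\zeta$ runs from $-1$ to $1$.

The matrices $S(\pm1)$ have equal singular values and determinant one. Choose
rotations $U,V$ with $S(1)=US(-1)V$, and put $S_j=U^jSV^j$. Then
$S_j(1)=S_{j+1}(-1)$. With $s=(1-\lambda)/(1+\lambda)$ and
$\zeta_j=(\eta^j-s)/(\eta^j+s)$, define
\[
G(\lambda)=S_1(-1)+\sum_{j=1}^q\bigl(S_j(\zeta_j)-S_j(-1)\bigr).
\]
Each summand has McMillan degree one. For each $|\lambda|\le1$ there is an index
$j$ such that $\zeta_l=1+O(\sqrt\eta)$ for $l<j$ and $\zeta_l=-1+O(\sqrt\eta)$
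for $l>j$. The sum then telescopes to $G(\lambda)=S_j(\zeta_j)+O(\sqrt\eta)$.
For small $\eta$, Theorem~\ref{thm:main} therefore gives a $q$-state realization
in $\W(\mu,\nu)$.

As $\lambda$ runs from $-1$ to $1$, the $q$ shears are traversed in order, so
$\arg\alpha$ falls by $2q\vartheta'-o(1)$. The principal argument of
$1+\beta\bar h/(\alpha h)$ has mean zero over $|h|=1$. Hence, for some unit
vector $h$, the argument of $G(\lambda)h$ changes by at least this amount. Choose
$\nu'$ and $\eta$ so that the change exceeds
$2q\vartheta(\nu/\mu)-\varepsilon/2$ in absolute value.

Take the realization of Lemma~\ref{lem:poly}, and let $e_1=(1,0)$. After a small
perturbation of $B$, which preserves all strict inequalities, and sign changes
of the coordinates, $g=Be_1$ has positive entries. Define $y=\Phi(u)$ by
\[
v=Ar+Bu-Ag,\quad y=Cr+Du,\quad r_j=|v_j| .
\]
Since $r=2\,\mathrm{ReLU}(v)-v$, this is \eqref{eq:wave} with a bias, with
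$E=[A\ B]$ and $H=C$. Condition \eqref{eq:E} holds with the diagonal matrices
$M_i=P_i$. So $\Phi$ lies in $\W(\mu,\nu)$. At $u=\pm e_1$ the solution is
$v=\pm g$.

Fix a small $t\in(0,1)$, and compare the inputs $p+th$ and $p$ as $p$ runs along
the segment from $-e_1$ to $e_1$. Let $\mathcal B(p)$ be the set of
$d\in[-1,1]^q$ with $\Delta r=\diag(d)\Delta v$. It is a nonempty box, it has
closed graph in $p$, and $\Delta y=tJ(d)h$ on it. Moreover,
$\pm(1,\dots,1)\in\mathcal B(\pm e_1)$.

A continuous branch of $\arg J(d)h$ on the cube is constant on each
$\mathcal B(p)$. By compactness it thus defines a continuous branch of
$\arg\Delta y$ along the segment. The total change of this branch equals that of
$\arg G(\lambda)h$ on $[-1,1]$. Since $|\Delta y|\ge\mu t$, a uniform error
$\delta<\mu t/2$ alters the total change by at most
$2\arcsin(2\delta/(\mu t))$. This is less than $\varepsilon/2$ for small
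$\delta$.

Now consider a cascade at time zero. Its input increment $th$ is constant in
$p$. By \eqref{eq:M}, layer $k$ turns each increment by at most
$\vartheta(\nu_k/\mu_k)$, and orthogonal maps preserve the size of the total
change. That size is therefore at most $2\Theta$ at the output. The claim
follows from \eqref{eq:Theta}.
\end{proof}

\section{Examples}

We evaluate Theorem~\ref{thm:gap} in two cases. For $\kappa=2$ and $n=20$ it
gives
\[
8.0\times10^5<\tau_{20}<8.2\times10^5 .
\]
Thus Theorem~\ref{thm:param} produces a system of order twenty with certified
distortion $2$, for which every realizing cascade has certified distortion
above $800{,}000$.

The experiments of \cite{zwm} use $(\mu,\nu)=(0.1,5)$, so that $\kappa=50$ and
$\vartheta\approx1.29$. Here $\tau_2>170$. Hence $\W(0.1,5)$ contains a
second-order linear system that no cascade with bounds $(0.1,5)$ realizes, at
any depth or size.

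\section{Conclusions}

Monotonicity is not needed to make a REN robustly invertible by construction.
The RENs with separate forward and inverse certificates have a complete smooth
parameterization, include all cascades with the same bounds, and lose nothing on
linear systems. Each of them can be factored into monotone layers, but the
certified distortion may then grow exponentially. We determined its worst-case
asymptotics for SISO linear systems.

For a fixed nonlinear activation, condition \eqref{eq:pair} is only claimed to
be sufficient. We have not proved a matching upper bound on the cost of
factorization for nonlinear or multivariable networks, and we have not tested
the parameterization in training.

\end{document}
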